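# Learning Sparse Gaussian Graphical Models from Arbitrarily Correlated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a Gaussian graphical model with $p$ variables and maximum degree $d$ from $n$ samples that are correlated in an unknown way, so that the data are a single draw from a matrix normal distribution. Existing guarantees for one draw assume that both covariance factors are well conditioned. We show that neither assumption is needed, and that the covariance between samples may be completely unstructured. With $n_*=\min\{n,p/d\}$, our estimator finds all partial correlations to within $O(\sqrt{\log p/n_*}+d\log p/n_*)$, once $n_*\gtrsim d\log p\cdot\log^3 n_*$. It runs in time $p^{O(d)}$. For $p\ge dn$, this is the rate known for independent samples. For bounded degree, a matching lower bound shows that it is minimax optimal.

## 1 Introduction

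Gaussian graphical models are often fitted to samples that are not independent. Microarrays share batch effects [6], and measurements taken across space or time influence one another. The standard model for such data is the *matrix normal* distribution [1, 26]. We observe one centered Gaussian matrix $X\in\mathbb R^{n\times p}$ with

$$\operatorname{Cov}(X_{si},X_{tj})=\Psi_{st}\,\Sigma_{ij},\qquad \Theta=\Sigma^{-1}. \tag{1}$$

The covariance $\Psi\succ0$ between samples and the covariance $\Sigma\succ0$ between variables are both unknown. Variables $i$ and $j$ are adjacent if their partial correlation $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ is nonzero. We assume that this graph has maximum degree at most $d$, where $1\le d\le p$ is given. The goal is to estimate the $\rho_{ij}$, and to recover the graph when $|\rho_{ij}|\ge\kappa$ on every edge.

For independent samples, the conditioning of $\Theta$ does not matter. Misra, Vuffray and Lokhov [17] recover the graph from $O(d\log p/\kappa^2)$ samples in time $p^{O(d)}$ (see also [13]), and $\Omega(\log p/\kappa^2)$ samples are necessary [25]. No such theorem has been available for (1). Analyses of penalized likelihood [15, 23, 16] assume bounded spectra. The closest result for a single matrix is Zhou's Gemini estimator [26], which requires both $\Theta$ and $\Psi^{-1}$ to be sparse and well conditioned.

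Franks, Oliveira, Ramachandran and Walter [9] drew attention to these assumptions and removed them for *dense* factors, leaving the sparse case untreated. Their sample size requirement was improved by He and Cheng [11]. Even the improved bound needs $C\max\{n/p,p/n\}$ independent copies of $X$, so it does not apply to one data matrix. This leaves a basic question: *can the graph be learned from one matrix, with no condition on the spectrum of either factor?*

The difficulty is circular. The Gram matrix $X^TX$ is reliable when $\Psi$ has large effective rank $\operatorname{tr}\Psi/\|\Psi\|$. To whiten the rows using $XX^T$, we need the same of $\Sigma$. Consider a Brownian sheet, $\Psi_{st}=\min\{s,t\}$ and $\Sigma_{ij}=\min\{i,j\}$, with rows and columns shuffled. Both graphs are paths with $\kappa=1/2$, yet both effective ranks are below $3/2$ at every size.

In this paper we answer the question affirmatively, even when $\Psi$ has no structure at all. The main new observation is that *Gaussian elimination decorrelates the rows of $X$ without estimating either factor*. It leaves each row with an unknown scale, and it preserves the regression of each uneliminated variable on its neighbors. A regression that uses only signs is unaffected by these scales, and it gives rough coefficients. The residuals then determine a weight matrix under which the data are as informative as $c\min\{n,p/d\}$ independent samples. To our knowledge, even consistency was not known in this generality.

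Several components come from earlier work. Jain and Tewari [12] and Chen and Banerjee [3] analyzed alternation between regression and noise covariance estimation on fresh samples. As in [3], we track a plug-in weight matrix through a single scalar. The sign criterion is regression depth [20], in its sparse form [10]. The weights are an approximate Tyler estimator [24, 7, 8]. The last step is the pairwise regression of Ren, Sun, Zhang and Zhou [19], with best subset selection [18] in place of the scaled Lasso. Elimination on Gaussian matrices has been studied for its numerical stability [21], but we need a different property of it.

Section 2 describes the estimator, and Section 3 states the upper and lower bounds. The proofs are in the supplementary material.

## 2 Elimination and Reweighting for Matrix Normal Data

Let

$$n_*=\min\{n,p/d\},\qquad k=\lfloor c_0n_*\rfloor,\qquad m=\lfloor c_1k\rfloor,\qquad N=C_1k .$$

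The large integer $C_1$ and the small number $c_1\le1/64$ are absolute constants, fixed in the proof of Lemma 5. We set $c_0=1/(130C_1)$. Only the first $2k$ rows are used, and from now on $X$ denotes these rows. We write $X_j$ for a column and $X_{-ij}$ for the matrix without columns $i$ and $j$.

To estimate $\rho_{ij}$, we split the other variables into $k$ ordered *pivots* $P$, a set $A$ of $N$ *anchors*, and the remaining *regressors* $R$.

**Elimination.** For $t\le m$, let $f_t\in\mathbb R^{2k}$ be supported on the first $t$ coordinates, have $t$-th coordinate $1$, and be orthogonal to the first $t-1$ pivot columns. Almost surely it exists and is unique. The *pilot rows* $\tilde x_t=X^Tf_t$ are the first $m$ rows produced by Gaussian elimination on the pivot columns, with no row exchanges.

**Sign regression.** A *filter* for $a\in A$ is a vector $\theta\in\mathbb R^p$ with $\theta_a=1$ and at most $d$ other nonzero coordinates, all in $R$. It is *balanced* if

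$$\#\{t\le m:\ \langle\tilde x_t,\theta\rangle\langle\tilde x_t,v\rangle>0\}\le\tfrac34m\quad\text{for every $2d$-sparse $v$ supported on }R. \tag{2}$$

Let $\theta^a$ be a balanced filter, selected from the pilot rows by a fixed rule that ignores coordinates $i$ and $j$. If there is none, take the $a$-th coordinate vector.

**Reweighting.** Let the columns of $F\in\mathbb R^{2k\times k}$ be a basis of $\{f:f^TX_P=0\}$, computed from $X_P$. Form the residuals $w_a=F^TX\theta^a$, and find $V\succ0$ such that

$$\sum_{a\in A}\frac{w_aw_a^T}{w_a^TVw_a}\preceq\frac{2N}{k}V^{-1}. \tag{3}$$

The weight matrix is $W=FVF^T$.

**Weighted regression.** For $l\in\{i,j\}$, let $\hat b_l$ minimize $(X_l-X_{-ij}b)^TW(X_l-X_{-ij}b)$ over $2d$-sparse $b$. Put $\hat z_l=X_l-X_{-ij}\hat b_l$ and, with the convention $0/0=0$,

$$\hat\rho_{ij}=\frac{\hat z_i^TW\hat z_j}{\sqrt{\hat z_i^TW\hat z_i\cdot\hat z_j^TW\hat z_j}}. \tag{4}$$

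> **Algorithm 1: Elimination and Reweighting**
>
> **Input:** data matrix $X$, degree bound $d$.
>
> 1. Order the variables uniformly at random, and take the first three blocks of $k+N$ variables.
> 2. For each pair $\{i,j\}$:
>    - Take the first block containing neither $i$ nor $j$. Its first $k$ members form $P$, and the others form $A$.
>    - Compute the pilot rows and the filters $\theta^a$, $a\in A$.
>    - Compute $W=W_{ij}$ from (3), and $\hat\rho_{ij}$ from (4).
> 3. Return $(\hat\rho_{ij})$.

The matrix $W_{ij}$ does not use columns $i$ and $j$. Condition (2) involves only sign vectors, which can be listed for each support (Proposition B). Problem (3) is solvable in polynomial time (Proposition D). Since $k\le p$, the algorithm takes $p^{O(d)}$ operations in exact real arithmetic, whatever $\Psi$ and $\Theta$ are.

## 3 Statistical Guarantees for Elimination and Reweighting

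We first bound the variance of the filters, then show that such filters give good weights, and finally turn good weights into an error bound. The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm.

Write $X=LY$, where $L$ is the lower triangular Cholesky factor of the row covariance. The rows of $Y$ are independent copies of $y\sim\mathcal N(0,\Sigma)$.

**Definition 1 (Effective Sample Size).** For nonzero $W\succeq0$, let
$$r(W)=\frac{\operatorname{tr}(L^TWL)}{\|L^TWL\|}.$$

An oracle that knows $L$ attains $r(W)=2k$, while $r(I)$ can be arbitrarily close to $1$.

**Definition 2 (Innovation and Conditional Deviation).** The *innovation filter* of variable $a$ is $\theta^{a*}=\Theta_{\cdot a}/\Theta_{aa}$. Its output $\langle\theta^{a*},y\rangle$ has variance $\sigma_a^2=1/\Theta_{aa}$. For $v\in\mathbb R^p$, let $\omega(v)=\operatorname{Var}(\langle v,y\rangle\mid y_P)^{1/2}$.

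**Definition 3 (Good Anchor).** An anchor is *good* if it has no neighbor in $P\cup A\cup\{i,j\}$. The set of good anchors is $G$.

For a good anchor, $\theta^{a*}$ is one of the filters that the algorithm considers. Most anchors are good.

**Lemma 1.** *If $N\ge16d$, then with probability at least $1-6e^{-cN}$ over the ordering, $|G|\ge3N/4$ for every pair $\{i,j\}$.*

In Lemmas 2 to 6, the ordering and the pair are fixed.

### 3.1 Estimation of Regression Coefficients

Let $e_t=L^Tf_t/\|L^Tf_t\|$, so that $\tilde x_t$ is a positive multiple of $Y^Te_t$. The unit vectors $e_t$ are functions of $Y_P$, and their Gram matrix is the correlation matrix of the innovations in the pilot rows. Its distribution depends on neither $\Psi$ nor $\Sigma$, and its norm is only polylogarithmic.

**Lemma 2.** *For $u\ge1$, with probability at least $1-m^2e^{-u}$,*
$$\Big\|\sum_{t=1}^me_te_t^T\Big\|\le4u\log^2(em).$$

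This much decorrelation is enough for sign regression.

**Lemma 3.** *Let $\lambda\ge1$ and $m\ge C\lambda d\log p$. Condition on any $Y_P$ with $\|\sum_te_te_t^T\|\le\lambda$. With probability at least $1-e^{-cm/\lambda}$,*

$$\omega(\theta^a)\le257\,\sigma_a\qquad\text{for all }a\in G. \tag{5}$$

**Remark.** Bound (5) controls variance *given the pivots*. The unconditional variance of a filter may be far larger. This is why the residuals $w_a$ are formed after all pivot columns have been eliminated.

### 3.2 Estimation of the Weight Matrix

The errors of different filters may be strongly correlated, so the residuals need not estimate the row covariance consistently. A lower bound on $r(W)$ requires less. The next lemma is deterministic.

**Lemma 4.** *Let $\xi_a\in\mathbb R^k$, $a\in A$, be nonzero vectors, and let $G\subseteq A$ have at least $3N/4$ elements. Suppose that*

1. *$\sum_{a\in J}\xi_a\xi_a^T\succeq\alpha NI$ for every $J\subseteq G$ with $|J|\ge N/4$;*
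2. *$\sum_{a\in G}\operatorname{dist}(\xi_a,\mathcal E_0)^2\le\beta Nk$ for some subspace $\mathcal E_0$ of dimension at most $k/64$.*

*If $U\succ0$ satisfies $\sum_{a\in A}\xi_a\xi_a^T/(\xi_a^TU\xi_a)\preceq(2N/k)U^{-1}$, then*
$$\frac{\operatorname{tr}U}{\|U\|}\ge\frac{\alpha k}{512\beta}.$$

We apply it to the residuals in whitened coordinates. Let $Q\in\mathbb R^{2k\times k}$, a function of $Y_P$, be an orthonormal basis of $\{f:f^TY_P=0\}$. Set $\xi_a=Q^TY\theta^a/\sigma_a$.

**Lemma 5.** *Almost surely, any $k$ of the vectors $\xi_a$ are linearly independent. Suppose $|G|\ge3N/4$. Then outside an event of probability $Ce^{-ck}$, bound (5) implies conditions 1 and 2 of Lemma 4 with $\alpha=2^{-13}$ and $\beta=4\cdot257^2$.*

Together, these lemmas show that the learned weights are within a constant factor of the oracle's on the retained rows.

**Theorem 1.** *Let $\delta\in(0,1/2)$ and suppose*

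$$n_*\ge C\,d\log(p/\delta)\,\log^3(en_*/\delta). \tag{6}$$

*For every $\Psi\succ0$ and every $\Theta\succ0$ of maximum degree at most $d$, with probability at least $1-\delta/2$,*
$$r(W_{ij})\ge c\,n_*\qquad\text{for all }i\ne j.$$

### 3.3 Error Bound for Partial Correlations

The weight matrix enters the final error only through its effective sample size.

**Lemma 6.** *Let $W\succeq0$ be a nonzero function of $X_{-ij}$, and let $u\ge1$. Given $X_{-ij}$, with probability at least $1-10e^{-u}$, the estimator (4) satisfies*
$$|\hat\rho_{ij}-\rho_{ij}|\le C\left(\sqrt{\frac{u}{r(W)}}+\frac{d\log p+u}{r(W)}\right).$$

Our main result follows.

**Theorem 2.** *Assume (6). For every $\Psi\succ0$ and every $\Theta\succ0$ of maximum degree at most $d$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\le C\left(\sqrt{\frac{\log(p/\delta)}{n_*}}+\frac{d\log(p/\delta)}{n_*}\right). \tag{7}$$

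*Suppose also that $|\rho_{ij}|\ge\kappa$ on every edge and that $n_*\ge C(\kappa^{-2}+d\kappa^{-1})\log(p/\delta)$. Then on the same event, the pairs with $|\hat\rho_{ij}|>\kappa/2$ are exactly the edges.*

**Remark.** For $p\ge dn$ we have $n_*=n$, and (7) is the rate obtained in [19] from independent samples under a bounded spectrum. Under (6), arbitrary unknown correlation between samples changes that rate by only a constant factor.

### 3.4 Optimality

Bound (7) stops improving once $n$ exceeds $p/d$. Some saturation is unavoidable when $\Psi$ is arbitrary. The next theorem combines the Fano argument of [25] with the observation of [9] that an unknown second factor caps the useful sample size.

**Theorem 3.** *Let $p\ge16$ and $0<\kappa\le1/2$, and suppose $\min\{n,p\}\le\log p/(4\kappa^2)$. Every graph estimator based on all $n$ rows errs with probability greater than $1/2$ on some model (1) whose graph is one edge with partial correlation $\kappa$. If $n\le p$, this holds with $\Psi=I$.*

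An estimator with entrywise error below $\kappa/2$ would recover that edge. Hence, for bounded $d$ and fixed $\delta$, the minimax entrywise error is of order
$$\sqrt{\frac{\log p}{\min\{n,p\}}}$$
throughout the range $\min\{n,p\}\gtrsim\log p\,(\log\log p)^3$.

We can also treat the setting of [26], where both factors are sparse, without its spectral assumptions.

**Corollary 1.** *Suppose that $\Theta$ and $\Psi^{-1}$ both have maximum degree at most $d$, and partial correlations of magnitude at least $\kappa\le1/2$ on their edges. Let $\ell=\min\{n,p\}$ and $q=\max\{n,p\}\ge16$. Both graphs can be recovered from one matrix with probability at least $1-2\delta$ if*
$$\ell\ge Cd\log(q/\delta)\left(\kappa^{-2}+d\kappa^{-1}+d\log^3(e\ell/\delta)\right).$$
*If $\ell\le\log q/(4\kappa^2)$, no estimator recovers both with probability $1/2$ on all such models.*

**Remark.** For bounded $d$ and fixed $\delta$, these thresholds agree up to a constant when $\kappa\le(\log\log q)^{-3/2}$, and up to a factor $(\log\log q)^3$ for larger $\kappa$. We do not know whether that factor is necessary, or whether $p/d$ can be replaced by $p$ in $n_*$ when $d$ grows.

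---

# Supplementary Material

## A Preliminaries

### A.1 Tools

**Proposition A (Gaussian concentration [2, 14]).** *Let $g$ be a standard Gaussian vector. If $\varphi$ is $K$-Lipschitz, then $\mathbb P(\varphi(g)\ge\mathbb E\varphi(g)+x)\le e^{-x^2/(2K^2)}$. If $\|T\|\le1$ and $\|T\|_F^2=r$, then $\big|\|Tg\|^2-r\big|\le2\sqrt{ru}+2u$ with probability at least $1-2e^{-u}$.*

**Proposition B (Hyperplane arrangements [5]).** *A family of $M\ge D$ affine functions on $\mathbb R^D$ produces at most $\sum_{s\le D}2^s\binom Ms\le(2eM/D)^D$ sign vectors in $\{-1,0,1\}^M$. They can be listed in $(2M)^{O(D)}$ operations.*

**Proposition C (Matrix Freedman inequality [22]).** *Let $D_t$ be a finite sequence of symmetric $m\times m$ martingale differences with $\lambda_{\max}(D_t)\le K$. Let $\Upsilon$ be the sum of the conditional expectations of $D_t^2$ given the past. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tD_t\Big)\ge x,\ \|\Upsilon\|\le s^2\Big)\le m\exp\Big(-\frac{x^2/2}{s^2+Kx/3}\Big).$$
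*In particular, the right side is at most $me^{-u}$ for $x=2s\sqrt u+Ku$.*

**Proposition D (Radial isotropic position [7, 4]).** *If any $k$ of $N\ge k$ vectors $w_a\in\mathbb R^k$ are linearly independent, then some $V\succ0$ satisfies $\sum_aw_aw_a^T/(w_a^TVw_a)=(N/k)V^{-1}$. A matrix satisfying (3) can be computed deterministically in $\operatorname{poly}(N)$ arithmetic operations.*

### A.2 Innovations

Since $\Sigma\Theta=I$, the variable $\langle\theta^{a*},y\rangle$ is uncorrelated with $y_l$ for every $l\ne a$. Hence
$$\varepsilon_a=Y\theta^{a*}/\sigma_a\sim\mathcal N(0,I_{2k})$$
is independent of all columns of $Y$ other than $a$.

The covariance of $\langle\theta^{a*},y\rangle$ and $\langle\theta^{b*},y\rangle$ is $\Theta_{ab}/(\Theta_{aa}\Theta_{bb})$. Good anchors are pairwise nonadjacent. So the vectors $(\varepsilon_a)_{a\in G}$ are independent of one another and of $Y_{G^c}$.

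### A.3 Proof of Lemma 1

A block has $M=k+N\le2N$ members, and our choice of $c_0$ gives $p\ge65dM$. Reveal the members of one block in order. Each is adjacent to an earlier member with conditional probability at most $dM/(p-M)\le1/64$. The number of members with an earlier neighbor is therefore dominated by $\mathrm{Bin}(2N,1/64)$. It exceeds $N/16$ with probability at most $e^{-cN}$.

Revealing the block in reverse gives the same bound for later neighbors. So with probability at least $1-6e^{-cN}$, each of the three blocks has at most $N/8$ members with a neighbor in that block. For any pair, at most $2d\le N/8$ further anchors are adjacent to $i$ or $j$. ∎

## B Proofs for Section 3.1

### B.1 Proof of Lemma 2

**Reduction to a standard Gaussian matrix.** Identify $\mathbb R^t$ with the span of the first $t$ coordinates. Since $L^T$ is upper triangular, $e_t\in\mathbb R^t$. Also, $e_t$ is orthogonal to the first $t-1$ columns of $Y_P$.

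By the Cholesky decomposition of $\Sigma_{PP}$, the matrix $Y_P$ is a standard Gaussian matrix $(z_1,\dots,z_k)$ times an invertible upper triangular matrix. Thus $e_t$ spans $\mathbb R^t\cap\{z_1,\dots,z_{t-1}\}^\perp$.

For $0\le s<t$, let $\Pi_{t,s}$ be the projector onto $\mathbb R^t\cap\{z_1,\dots,z_s\}^\perp$. It has rank $t-s$ almost surely. We regard these projectors as $m\times m$ matrices. For $1\le h\le m$, define
$$M_{t,h}=\begin{cases}\Pi_{t,t-h}/h,&h\le t,\\ \Pi_{t,0}/t,&h>t,\end{cases}\qquad \Lambda_h=\sum_{t=1}^mM_{t,h}.$$
Then $\Lambda_1=\sum_te_te_t^T$, while $\|\Lambda_m\|\le\sum_{t\le m}1/t\le\log(em)$.

**Consecutive sums differ by a martingale.** Fix $h<m$. Terms with $t\le h$ cancel in $\Lambda_h-\Lambda_{h+1}$. For $t>h$, put $\Pi=\Pi_{t,t-h-1}$ and $g=\Pi z_{t-h}/\|\Pi z_{t-h}\|$. Then $\Pi_{t,t-h}=\Pi-gg^T$, so
$$D_t:=M_{t,h}-M_{t,h+1}=\frac1h\Big(\frac{\Pi}{h+1}-gg^T\Big).$$

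Given $z_1,\dots,z_{t-h-1}$, the vector $g$ is uniform on the unit sphere of the $(h+1)$-dimensional range of $\Pi$. Under this conditioning,
$$\mathbb ED_t=0,\qquad \lambda_{\max}(D_t)\le\frac1{h^2},\qquad \mathbb ED_t^2\preceq\frac{\Pi}{h^2(h+1)}=\frac{M_{t,h+1}}{h^2}.$$
Moreover, $D_t$ is a function of $z_1,\dots,z_{t-h}$. So $(D_t)_{t>h}$ is a martingale difference sequence, and $\Upsilon\preceq\Lambda_{h+1}/h^2$.

**Summing over $h$.** Set $b_m=\sqrt{\log(em)}$ and $b_h=b_{h+1}+\sqrt u/h$. Apply Proposition C with $s=b_{h+1}/h$ and $K=1/h^2$. Since $2s\sqrt u+Ku=b_h^2-b_{h+1}^2$, we obtain
$$\mathbb P\big(\|\Lambda_{h+1}\|\le b_{h+1}^2,\ \|\Lambda_h\|>b_h^2\big)\le me^{-u}.$$
A union bound gives $\|\Lambda_1\|\le b_1^2$ with probability at least $1-m^2e^{-u}$. Finally, $b_1\le\sqrt{\log(em)}+\sqrt u\log(em)\le2\sqrt u\log(em)$. ∎

### B.2 Proof of Lemma 3

All probabilities are conditional on $Y_P$. Let $\varepsilon$ be a standard Gaussian vector, and let $\varphi_1,\dots,\varphi_m$ be $K$-Lipschitz functions on $\mathbb R$. The sum $\sum_t\varphi_t(\langle e_t,\varepsilon\rangle)$ is $K\sqrt{m\lambda}$-Lipschitz in $\varepsilon$. By Proposition A,

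$$\mathbb P\Big(\sum_t\varphi_t(\langle e_t,\varepsilon\rangle)\ge\sum_t\mathbb E\varphi_t(\langle e_t,\varepsilon\rangle)+xm\Big)\le\exp\Big(-\frac{x^2m}{2K^2\lambda}\Big). \tag{8}$$

**Step 1: the innovation filter is balanced.** Fix $a\in G$, condition on all columns other than $a$, and put $g_t=\langle e_t,\varepsilon_a\rangle$. Each $g_t$ is standard normal and has the sign of $\langle\tilde x_t,\theta^{a*}\rangle$.

As $v$ ranges over the vectors in (2), the sign vectors $s=(\operatorname{sign}\langle\tilde x_t,v\rangle)_t$ form a family that is fixed by the conditioning. By Proposition B, its size is at most $p^{2d}(2em)^{2d}\le p^{Cd}$.

For each such $s$, take $\varphi_t(x)=\min\{1,(1+4s_tx)_+\}$ if $s_t\ne0$, and $\varphi_t=0$ otherwise. Then $\varphi_t(g_t)\ge\mathbf 1\{s_tg_t>0\}$ and $\mathbb E\varphi_t(g_t)\le0.6$. By (8) with $x=0.15$ and a union bound, $\theta^{a*}$ is balanced except with probability $p^{Cd}e^{-cm/\lambda}$.

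The function $(\sum_tg_t^2)^{1/2}$ is $\sqrt\lambda$-Lipschitz in $\varepsilon_a$ and has mean at most $\sqrt m$. So $\sum_tg_t^2\le2m$ except with probability $e^{-cm/\lambda}$, and in that case

$$\#\{t:|g_t|>4\}\le m/8. \tag{9}$$

**Step 2: the pilot rows detect conditional variance.** Let $\gamma=1/64$. We claim that, except with probability $p^{Cd}e^{-cm/\lambda}$, every nonzero $2d$-sparse $v$ supported on $R$ satisfies

$$\#\{t:|\langle e_t,Yv\rangle|\le\gamma\,\omega(v)\}<m/8. \tag{10}$$

Fix a support $S\subseteq R$ of size $2d$. Write $Y_S=\mathbb E[Y_S\mid Y_P]+Z\Gamma^{1/2}$, where $\Gamma=\operatorname{Cov}(y_S\mid y_P)\succ0$ and $Z$ is a standard Gaussian matrix independent of $Y_P$. For nonzero $v$ supported on $S$,
$$\frac{\langle e_t,Yv\rangle}{\omega(v)}=\mu_t+\langle e_t,Zw\rangle .$$
Here $w=\Gamma^{1/2}v_S/\omega(v)$ is a unit vector, and $\mu$ lies in a fixed subspace $\mathcal L\subseteq\mathbb R^m$ of dimension at most $2d$. We prove the required count for all $\mu\in\mathcal L$ and all unit $w$.

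Since $2d\le m/4$, Proposition A gives $\max_t\|Z^Te_t\|\le\sqrt m$ except with probability $me^{-m/8}$. We discretize the two parameters without reference to $Z$:

- For $w$, take a $\gamma/\sqrt m$-net of the unit sphere, of size at most $(3\sqrt m/\gamma)^{2d}$.
- For $\mu$, take one representative of each sign vector of the affine functions $\mu\mapsto\mu_t-l\gamma$ on $\mathcal L$. Here $t\le m$, and $l$ ranges over the integers with $|l|\le\lceil\sqrt m/\gamma\rceil+1$.

By Proposition B and $m\le p$, this gives at most $p^{Cd}$ pairs $(\mu',w')$.

Given $(\mu,w)$, let $\mu'$ be its representative and $w'$ its nearest net point. Suppose $\max_t\|Z^Te_t\|\le\sqrt m$. If $|\mu_t+\langle e_t,Zw\rangle|\le\gamma$, then $|\mu_t|\le\sqrt m+\gamma$, which implies $|\mu'_t-\mu_t|\le\gamma$. Consequently $|\mu'_t+\langle e_t,Zw'\rangle|\le3\gamma$.

For a fixed pair $(\mu',w')$, the indicator of this last event is at most $\varphi_t(\langle e_t,Zw'\rangle)$, where
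$$\varphi_t(x)=\min\{1,(4-|\mu'_t+x|/\gamma)_+\}.$$
Its mean is at most $8\gamma/\sqrt{2\pi}<0.05$. Apply (8) to $\varepsilon=Zw'$ with $x=0.07$. The count is below $m/8$ except with probability $e^{-cm/\lambda}$. A union bound over pairs and supports proves (10).

**Step 3: conclusion.** Since $m\ge C\lambda d\log p$, Step 2 and all instances of Step 1 hold together with probability at least $1-e^{-cm/\lambda}$. On this event, every good anchor has a balanced filter, so $\theta^a$ is balanced.

The vector $v=\theta^a-\theta^{a*}$ is $2d$-sparse and supported on $R$. Put $h_t=\langle e_t,Yv\rangle$. The product $\langle\tilde x_t,\theta^a\rangle\langle\tilde x_t,v\rangle$ is a positive multiple of $(\sigma_ag_t+h_t)h_t$. It is therefore positive whenever $|h_t|>\sigma_a|g_t|$.

By (2), at least $m/4$ indices have $|h_t|\le\sigma_a|g_t|$. By (9), at least $m/8$ indices have $|h_t|\le4\sigma_a$. Now (10) forces $\omega(v)\le256\sigma_a$. Since $\omega(\theta^{a*})=\sigma_a$ and $\omega$ is a seminorm, (5) follows. ∎

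## C Proofs for Section 3.2

### C.1 Proof of Lemma 4

Let $q_a=\xi_a^TU\xi_a$, and let $\bar q$ be the $\lceil N/4\rceil$-th smallest of the values $(q_a)_{a\in G}$. The set $J=\{a\in G:q_a\le\bar q\}$ has at least $N/4$ elements. The set $J'=\{a\in G:q_a\ge\bar q\}$ has at least $N/2$.

Condition 1 applied to $J$ gives $(2N/k)U^{-1}\succeq(\alpha N/\bar q)I$. Hence

$$\|U\|\le\frac{2\bar q}{\alpha k}. \tag{11}$$

To bound the trace, project the vectors $(\xi_a)_{a\in G}$ onto $\mathcal E_0^\perp$ and sum their outer products. By condition 2, the resulting matrix has at most $k/64$ eigenvalues above $64\beta N$. Add the corresponding eigenvectors to $\mathcal E_0$. This gives a subspace $\mathcal E$ of dimension at most $k/32$, and the projections $\bar\xi_a$ of $\xi_a$ onto $\mathcal E^\perp$ satisfy
$$\sum_{a\in G}\bar\xi_a\bar\xi_a^T\preceq64\beta NI .$$

The unit vectors $n_a=U^{1/2}\xi_a/\sqrt{q_a}$ satisfy $\sum_an_an_a^T\preceq(2N/k)I$. Let $\Pi$ be the projector onto $U^{1/2}\mathcal E$. Then $\sum_a\|\Pi n_a\|^2\le N/16$, and $(I-\Pi)U^{1/2}\xi_a=(I-\Pi)U^{1/2}\bar\xi_a$. Therefore
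$$\frac N4\le\sum_{a\in J'}\|(I-\Pi)n_a\|^2\le\frac1{\bar q}\sum_{a\in J'}\bar\xi_a^TU\bar\xi_a\le\frac{64\beta N\operatorname{tr}U}{\bar q}.$$
So $\operatorname{tr}U\ge\bar q/(256\beta)$. Combining this with (11) proves the lemma. ∎

### C.2 Proof of Lemma 5

Superscripts $(1)$ and $(2)$ denote the first $m$ rows and the last $2k-m$ rows. The pilot rows use only $X^{(1)}$, and $L$ is lower triangular. Hence all filters are functions of $Y^{(1)}$.

**General position.** Almost surely $Y_P^{(1)}$ has rank $m$. The range of $Q$ then contains no nonzero vector of $\mathbb R^m$, so $Q^{(2)}$ has rank $k$.

Condition on $Y^{(1)}$ and $Y_{A^c}$. The matrix $Y_A^{(2)}$ has a nondegenerate Gaussian law. Each filter involves only its own anchor, so $\sigma_a\xi_a$ equals $Q^{(2)T}Y_a^{(2)}$ plus a fixed vector. Thus $(\xi_a)_{a\in A}$ has a joint density, which proves the first claim.

**Every direction contains fresh noise.** The range of $Q$ is a uniformly random $k$-dimensional subspace of $\mathbb R^{2k}$. For a fixed unit vector $x\in\mathbb R^m$, the variable $\|Q^{(1)T}x\|^2$ is distributed as $\chi/(\chi+\chi')$, where $\chi,\chi'$ are independent $\chi^2_k$ variables. It lies within $1/8$ of $1/2$ except with probability $Ce^{-ck}$.

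Take a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So $\|Q^{(1)}Q^{(1)T}-\frac12I\|\le\frac14$ except with probability $C9^me^{-ck}$. We choose $c_1\le1/64$ small enough that this probability is at most $Ce^{-ck/2}$. On the resulting event $\|Q^{(1)}\|^2\le3/4$, and hence

$$Q^{(2)T}Q^{(2)}=I-Q^{(1)T}Q^{(1)}\succeq\tfrac14I. \tag{12}$$

**Condition 1.** Condition on $Y^{(1)}$ and $Y_{G^c}$, which determine $Q$ and the filters, and assume (12). For $a\in G$,
$$\xi_a=Q^T\varepsilon_a+Q^TY(\theta^a-\theta^{a*})/\sigma_a .$$
The difference $\theta^a-\theta^{a*}$ is supported on $R$. So $\xi_a$ equals $Q^{(2)T}\varepsilon_a^{(2)}$ plus a fixed vector. By Section A.2, the vectors $(\xi_a)_{a\in G}$ are conditionally independent Gaussians with covariance at least $I/4$.

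For a unit vector $x$, let $\nu(x)=\#\{a\in G:|\langle x,\xi_a\rangle|\le1/32\}$. Bounding the Gaussian density gives $\mathbb E\nu(x)\le N/20$. By Proposition B, for any values of the $\xi_a$, at most $(4eN/k)^k$ different subsets of $G$ are counted as $x$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums [2] give
$$\mathbb E\sup_x\big(\nu(x)-\mathbb E\nu(x)\big)\le2\sqrt{2Nk\log(4eN/k)} .$$
We choose $C_1=N/k$ large enough that the right side is at most $N/40$.

Changing one $\xi_a$ changes the supremum by at most $1$. By the bounded differences inequality, except with probability $e^{-N/200}$,
$$\sup_x\nu(x)\le\frac N{20}+\frac N{40}+\frac N{20}=\frac N8 .$$
Then every $J\subseteq G$ with $|J|\ge N/4$ satisfies $\sum_{a\in J}\langle x,\xi_a\rangle^2\ge(N/8)\,32^{-2}=2^{-13}N$ for all unit $x$.

**Condition 2.** Now condition only on $Y^{(1)}$ and $Y_P$, and assume (5), which these determine. Let $\tilde Y=Y-\mathbb E[Y\mid Y_P]$. The columns of $\mathbb E[Y\mid Y_P]$ lie in the span of $Y_P$, so $Q^TY=Q^T\tilde Y$. Take $\mathcal E_0$ to be the range of $Q^{(1)T}$, whose dimension is at most $m\le k/64$. For $a\in G$,
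$$\operatorname{dist}(\xi_a,\mathcal E_0)^2\le\frac{\|\tilde Y^{(2)}\theta^a\|^2}{\sigma_a^2}\le257^2\chi_a,\qquad \chi_a:=\frac{\|\tilde Y^{(2)}\theta^a\|^2}{\omega(\theta^a)^2}.$$

The matrix $\tilde Y^{(2)}$ is independent of the conditioning variables, so each $\chi_a$ has the $\chi^2_{2k-m}$ law. These variables may be dependent. By Jensen's inequality, their average $\bar\chi$ over $G$ still satisfies $\mathbb Ee^{\bar\chi/4}\le2^k$. Thus $\bar\chi\le4k$ except with probability $(2/e)^k$. This gives condition 2 with $\beta=4\cdot257^2$.

Adding the three failure probabilities completes the proof. ∎

### C.3 Proof of Theorem 1

Take $u=\log(12m^2/\delta)$ and $\lambda=4u\log^2(em)$. Under (6), the numbers $k,m,N$ are all of order $n_*$, and $N\ge16d$. Also $m/\lambda\ge C'd\log(p/\delta)$, where $C'$ can be made as large as needed by increasing the constant in (6).

The event in Lemma 2 depends on the pair only through its block. It holds for all three blocks except with probability $\delta/4$. Apply Lemma 1 once, and Lemmas 3 and 5 to each pair. The total failure probability is at most
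$$\delta/4+6e^{-cN}+p^2\big(e^{-cm/\lambda}+Ce^{-ck}\big)\le\delta/2 .$$

Fix a pair. The matrices $L^TF$ and $Q$ are bases of the same subspace, so $L^TF=QB$ for an invertible $B$. Then $w_a=\sigma_aB^T\xi_a$. By Lemma 5 and Proposition D, problem (3) almost surely has a solution $V$.

Put $U=BVB^T$. Multiplying (3) by $B^{-T}$ on the left and $B^{-1}$ on the right shows that $U$ satisfies the hypothesis of Lemma 4. Moreover $L^TWL=QUQ^T$. Outside the failure event, Lemma 4 gives
$$r(W)=\operatorname{tr}U/\|U\|\ge ck\ge c'n_* .\qquad∎$$

## D Proofs for Section 3.3

### D.1 Proof of Lemma 6

Given the other coordinates of $y$, the pair $(y_i,y_j)$ has a mean that is linear in its at most $2d$ neighbors. Its covariance is the inverse of the corresponding $2\times2$ block of $\Theta$, and has correlation $\rho=\rho_{ij}$.

Condition on $X_{-ij}$, or equivalently on $Y_{-ij}$. For $l\in\{i,j\}$,
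$$X_l=X_{-ij}b_l+\tau_lLg_l ,$$
where $b_l$ is $2d$-sparse and $\tau_l>0$. The rows of $(g_i,g_j)$ are independent pairs of standard normal variables with correlation $\rho$.

Estimator (4) is unchanged by positive rescaling of $W$, $X_i$ or $X_j$. So we may assume that $\tau_i=\tau_j=1$ and that $T=W^{1/2}L$ has norm $1$. Then $\|T\|_F^2=r:=r(W)$. Put $\eta_l=Tg_l$ and $H=W^{1/2}X_{-ij}$. Both $T$ and $H$ are fixed by the conditioning.

Let $\zeta$ be the largest norm of the projection of $\eta_i$ or $\eta_j$ onto the span of at most $4d$ columns of $H$. Each such norm is $1$-Lipschitz in $g_l$ and has mean at most $2\sqrt d$. There are at most $p^{4d}$ spans. By Proposition A, $\zeta^2\le C(d\log p+u)$ except with probability $2e^{-u}$.

Let $\Delta_l=H(\hat b_l-b_l)$. Optimality of $\hat b_l$ gives
$$\|\Delta_l\|^2\le2\langle\eta_l,\Delta_l\rangle\le2\zeta\|\Delta_l\|,$$
so $\|\Delta_l\|\le2\zeta$. Since $W^{1/2}\hat z_l=\eta_l-\Delta_l$, for all $l,l'\in\{i,j\}$ we have
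$$\big|\hat z_l^TW\hat z_{l'}-\langle\eta_l,\eta_{l'}\rangle\big|\le\zeta\|\Delta_l\|+\zeta\|\Delta_{l'}\|+\|\Delta_l\|\|\Delta_{l'}\|\le8\zeta^2 .$$

Apply the second part of Proposition A to the four standard Gaussian vectors $g_i$, $g_j$ and $(g_i\pm g_j)/\sqrt{2\pm2\rho}$. By polarization, except with probability $8e^{-u}$, the numbers $\|\eta_i\|^2$, $\|\eta_j\|^2$ and $\langle\eta_i,\eta_j\rangle$ are within $2\sqrt{ru}+2u$ of $r$, $r$ and $\rho r$.

Let $\epsilon=(2\sqrt{ru}+2u+8\zeta^2)/r$. After division by $r$, the numerator of (4) is within $\epsilon$ of $\rho$, and the denominator is within $\epsilon$ of $1$. If $\epsilon\le1/2$, then $|\hat\rho_{ij}-\rho|\le2\epsilon/(1-\epsilon)\le4\epsilon$. Otherwise $|\hat\rho_{ij}-\rho|\le2\le4\epsilon$. ∎

### D.2 Proof of Theorem 2

Given the ordering, $W_{ij}$ is a function of $X_{-ij}$. Apply Lemma 6 to every pair with $u=\log(20p^2/\delta)$. The total failure probability is at most $\delta/2$. Intersecting with the event of Theorem 1 gives (7).

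Under the additional condition on $n_*$, the right side of (7) is smaller than $\kappa/2$. Thresholding then separates edges from non-edges. ∎

## E Proofs for Section 3.4

### E.1 Proof of Theorem 3

For each pair $\{i,j\}$, let $\Sigma^{ij}$ be the identity matrix with entries $(i,j)$ and $(j,i)$ replaced by $\kappa$. Its graph is that single edge, with partial correlation $\kappa$. Also
$$\mathrm{KL}\big(\mathcal N(0,\Sigma^{ij})\,\|\,\mathcal N(0,I)\big)=-\tfrac12\log(1-\kappa^2)\le\kappa^2 .$$

Draw the pair uniformly, and let $\ell=\min\{n,p\}$. By Fano's inequality, any randomized estimator that sees $\ell$ independent samples errs with probability at least
$$1-\frac{\ell\kappa^2+\log2}{\log\binom p2}\ge1-\frac14-\frac{\log2}{\log120}>0.6 .$$
For $n\le p$, this proves the theorem with $\Psi=I$.

For $n>p$, draw a standard Gaussian matrix $Z\in\mathbb R^{n\times p}$ and set $\Psi=ZZ^T+\epsilon^2I$. Let $Y\in\mathbb R^{p\times p}$ and $Y'\in\mathbb R^{n\times p}$ be independent of $Z$ and of each other, with independent $\mathcal N(0,\Sigma^{ij})$ rows. Given $Z$, the matrix $X=ZY+\epsilon Y'$ follows model (1).

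Given $(Y,Y')$ instead, $X$ is Gaussian with mean $\epsilon Y'$. Its covariance does not depend on $\epsilon$, and is nondegenerate because $Y$ is almost surely invertible. By dominated convergence, the total variation distance between the laws of $X$ and $ZY$ tends to zero as $\epsilon\to0$, for each of the finitely many pairs.

The matrix $ZY$ can be simulated from $p$ independent samples. So for small $\epsilon$, the error probability of any estimator, averaged over the pair and $Z$, exceeds $1/2$. It therefore exceeds $1/2$ for some fixed pair and some fixed $\Psi\succ0$. ∎

### E.2 Proof of Corollary 1

Apply Theorem 2 to the full data matrix and to its transpose. In both cases $\ell/d\le n_*\le\ell$, and there are at most $q$ variables. So the stated condition implies the hypotheses of Theorem 2.

For the lower bound, transpose if necessary so that $n\le p$, and apply Theorem 3 with $\Psi=I$. The graph of $\Psi^{-1}$ is then empty, so these models belong to the stated class. ∎
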